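# Optimistic Posterior Sampling for Reinforcement Learning: An Elementary Proof of the Tight Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regret minimization over $T$ episodes in a stage-dependent Markov decision process with $S$ states, $A$ actions and horizon $H$. Tiapkin et al. (2022b) showed that their optimistic posterior sampling algorithm, OPSRL, has regret $\mathcal O(\sqrt{H^3SATL^3}+H^3S^2AL^3)$ with probability at least $1-\delta$, where $L$ is logarithmic in $HSAT/\delta$. Their proof rests on a saddle-point analysis of the density of a Dirichlet linear form. We give a short, self-contained proof of the same theorem, with the same parameters and the same powers of $L$. One integration by parts for gamma variables replaces the complex analysis. One Chernoff bound, comparing a posterior sample directly with the true transition, controls all estimation errors. The resulting bound has explicit constants and holds for a range of parameters.

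## 1 Introduction

A reinforcement learning agent has to collect rewards in an environment that it can only learn about by acting in it. We take the environment to be a finite episodic Markov decision process (MDP) whose transitions may depend on the stage. For large $T$, every agent suffers regret $\Omega(\sqrt{H^3SAT})$ on some such MDP (Domingues et al., 2021). Algorithms that add *bonuses* to the rewards, such as UCBVI (Azar et al., 2017), attain this rate up to logarithmic factors.

*Posterior sampling* explores by planning in a randomly drawn model (Thompson, 1933; Osband et al., 2013). Agrawal and Jia (2017) obtained a worst-case guarantee for an optimistic variant that draws about $S$ samples per state-action pair. Tiapkin et al. (2022b) then introduced OPSRL, which reaches the optimal rate with logarithmically many samples.

The hard part of their analysis is *anti-concentration*: a single Dirichlet sample must be optimistic with a probability that depends neither on $S$ nor on the number of observations. They deduce this from a Gaussian lower bound on Dirichlet tails, which extends a result of Alfers and Dinges (1984). That bound is proved by applying the saddle-point method to an integral representation from Tiapkin et al. (2022a). Belomestny et al. (2023) sharpened it, again by complex analysis. Later analyses of model-free learning (Tiapkin et al., 2023) and of stochastic shortest paths (Xu et al., 2026) also rely on the Gaussian lower bound. We know of no earlier proof of the OPSRL regret bound that avoids it.

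Our starting point is that OPSRL needs much less. Because its posterior is inflated, a sample only has to exceed its mean by about *one standard deviation*. In the gamma representation this is an event about a sum of independent variables, and the prior forces the variance of that sum to be large. Our contributions are the following.

- We prove a dimension-free anti-concentration inequality (Lemma 3.3) by inserting one rational function into an integration-by-parts identity.
- We prove a Bernstein-type inequality between a posterior sample and the *true* transition (Lemma 3.5), so that no empirical model appears in the regret decomposition.
- We derive the regret bound of OPSRL with explicit constants (Theorem 3.1). It contains the main theorem of Tiapkin et al. (2022b) as a special case (Corollary 3.2).

The proofs use only basic properties of the gamma distribution and the inequalities of Markov and Jensen. No result is imported from the works we cite.

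## 2 Setting

The MDP has a state set $\mathcal S$ of size $S$, an action set $\mathcal A$ of size $A$, and horizon $H$. At step $h\in[H]\triangleq\{1,\dots,H\}$, action $a$ in state $s$ yields a known reward $r_h(s,a)\in[0,1]$. The next state is drawn from an unknown distribution $p_h(s,a)=p_h(\cdot|s,a)$. For a distribution $p$ and a function $f$, we write $pf$ and $\mathrm{Var}_p(f)$ for the mean and variance of $f$ under $p$. For $p=p_h(s,a)$ we write these as $p_hf(s,a)$ and $\mathrm{Var}_{p_h}[f](s,a)$.

**Policy & value functions.** A policy $\pi$ consists of maps $\pi_h:\mathcal S\to\mathcal A$. With $V^\pi_{H+1}=V^\star_{H+1}=0$, its value and the optimal value satisfy
$$
V_h^\pi(s)=[r_h+p_hV^\pi_{h+1}](s,\pi_h(s)),\qquad V_h^\star(s)=\max_{a}\,[r_h+p_hV^\star_{h+1}](s,a).
$$

**Learning problem and regret.** In episode $t\in[T]$ the agent picks a policy $\pi^t$ and follows it from a fixed state $s_1$, visiting the pairs $(s_h^t,a_h^t)_{h\in[H]}$. Its regret is
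$$
\mathfrak R^T\triangleq\sum_{t=1}^T\big(V_1^\star(s_1)-V_1^{\pi^t}(s_1)\big).
$$

**Counts.** We let $n_h^t(s,a)$ be the number of visits to $(s,a)$ at step $h$ *before* episode $t$. Thus $0\le n_h^t(s,a)<T$.

**Dirichlet distribution.** Let $\Gamma(c)$ be the gamma law with shape $c$ and rate $1$, with $\Gamma(0)$ the point mass at $0$. For a nonzero vector $\alpha$ with nonnegative entries, $\mathrm{Dir}(\alpha)$ is the law of $w=G/\sum_xG_x$, where the $G_x\sim\Gamma(\alpha_x)$ are independent. In particular, for any function $y$,
$$
wy\ \text{ has the same sign as }\ \sum_x y(x)G_x. \tag{1}
$$
We write $\mathbf 1_x$ for the indicator of a point $x$.

## 3 Algorithm

We recall OPSRL from Tiapkin et al. (2022b). Quantities used in episode $t$ carry the index $t$ here, and $t-1$ there.

**Optimistic pseudo-state.** The state space is enlarged to $\mathcal S'=\mathcal S\cup\{s_0\}$, where $s_0$ is absorbing and pays reward $2$ at each step. Hence $V_h^\star(s_0)=2(H-h+1)$. The true transitions from $\mathcal S$ put no mass on $s_0$.

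**Inflated posterior.** Fix an initial pseudo-count $n_0$ and an inflation parameter $\kappa$. The posterior after observing next states $x_1,\dots,x_n\in\mathcal S$ is
$$
\rho(x_1,\dots,x_n)\triangleq\mathrm{Dir}\Big(\frac1\kappa\Big(n_0\mathbf 1_{s_0}+\sum_{k=1}^n\mathbf 1_{x_k}\Big)\Big).
$$
The pseudo-counts are $\bar n_h^t(s,a)\triangleq n_h^t(s,a)+n_0$.

**Optimistic posterior sampling.** Before episode $t$, for every $(s,a,h)\in\mathcal S\times\mathcal A\times[H]$, the agent draws $J$ independent samples $\tilde p_h^{\,t,j}(s,a)$ from the current posterior of that triple. It sets $\overline V^t_{H+1}=0$ and $\overline V_h^t(s_0)=2(H-h+1)$, and computes
$$
\overline V_h^t(s)=\max_{a\in\mathcal A}\Big\{r_h(s,a)+\max_{j\in[J]}\tilde p_h^{\,t,j}\,\overline V_{h+1}^t(s,a)\Big\},\qquad s\in\mathcal S.
$$
The action $\pi_h^t(s)$ is a maximizer.

### 3.1 Analysis

Throughout, $\delta\in(0,1)$ and the parameters satisfy
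$$
\kappa\ge2\log\frac{6SAHT^3}{\delta},\qquad n_0\ge10^4\kappa,\qquad 12\log\frac{2SAHT}{\delta}\le J\le e^{\kappa}. \tag{2}
$$
In particular $\kappa>1$. We put $B\triangleq n_0+2\kappa^2$. The following theorem is outlined in Section 3.2 and proved in Appendices A and B.

**Theorem 3.1.** *Under (2), with probability at least $1-\delta$, OPSRL satisfies*
$$
\mathfrak R^T\le 11\sqrt{H^3SAT\,\kappa B}+22\,H^3S^2A\,\kappa B .
$$

**Corollary 3.2** (Theorem 3.1 of Tiapkin et al., 2022b). *Let $\Phi$ be the standard normal distribution function, and set*
$$
c_J=\frac1{\log\big(2/(1+\Phi(1))\big)},\qquad c_0=\frac8\pi\Big(\frac4{\sqrt{\log(17/16)}}+8+\frac{196\sqrt6}9\Big)^2+\log_{17/16}\frac{20}{32}+1 .
$$
*Run OPSRL with*
$$
\begin{gathered}
\kappa=2\big(\log(12SAH/\delta)+3\log(e\pi(2T+1))\big),\\
n_0=\lceil\kappa(c_0+\log_{17/16}T)\rceil,\qquad J=\lceil c_J\log(2SAHT/\delta)\rceil .
\end{gathered}
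$$
*Then, with probability at least $1-\delta$ and with $L=\log(2SAHT/\delta)$,*
$$
\mathfrak R^T=\mathcal O\big(\sqrt{H^3SATL^3}+H^3S^2AL^3\big).
$$

*Proof.* The first condition in (2) is immediate. The second holds because $c_0>2\cdot77^2-8>10^4$. For the third, $c_J=12.09\ldots$ and $\kappa>4$ give $12L\le J\le 13\kappa/2+1\le e^\kappa$. Finally, $\kappa=\mathcal O(L)$ and $B=\mathcal O(L^2)$. ∎

**Comparison with the original analysis.** Besides the Gaussian lower bound, Tiapkin et al. (2022b) use three self-normalized deviation inequalities and a Bernstein inequality for Dirichlet vectors. They also use several change-of-variance lemmas and a high-probability law of total variance, and they finish by solving a quadratic inequality. Here this work is done by the three lemmas below, a standard bound on the counts, and a telescoping sum. We do not recover the Gaussian lower bound itself. It describes the whole upper tail, and the regret bound needs only one point of that tail.

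### 3.2 Proof sketch

**Step 1. Deviations of a posterior sample.** The first lemma concerns a fixed Dirichlet distribution.

**Lemma 3.3** (Anti-concentration). *Let $\alpha\in[0,\infty)^{\mathcal S'}$ with $\alpha_{s_0}\ge10^4$. Let $y:\mathcal S'\to\mathbb R$ satisfy $y(s_0)\ge1$ and $|y|\le1$ on $\mathcal S$. Put*
$$
m=\sum_{s\in\mathcal S}\alpha_sy(s),\qquad v=\sum_{s\in\mathcal S}\alpha_sy(s)^2 .
$$
*If $m\ge-1-\sqrt v$, then $\mathbb P_{w\sim\mathrm{Dir}(\alpha)}[wy\ge0]\ge1/12$.*

In the next two lemmas, $p$ is a distribution on $\mathcal S$ and $n\in\{0,\dots,T-1\}$ is fixed. The data $X=(X_1,\dots,X_n)$ are i.i.d. with law $p$, and $\tilde p\sim\rho(X)$ given $X$.

**Lemma 3.4** (Lower bound). *Let $b\ge0$, and let $f:\mathcal S'\to\mathbb R$ satisfy $0\le f\le b$ on $\mathcal S$ and $f(s_0)=2b$. With probability at least $1-Te^{-\kappa/2}$ over $X$,*
$$
\mathbb P[\tilde pf\ge pf\mid X]\ge1/12 .
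$$

**Lemma 3.5** (Upper bound). *For any $f:\mathcal S'\to[0,1]$ and $\eta\in(0,1]$,*
$$
\mathbb P\Big[(\tilde p-p)f>\eta\,\mathrm{Var}_p(f)+\frac{2B}{\eta(n+n_0)}\Big]\le e^{-2\kappa},
$$
*where the probability is over both $X$ and $\tilde p$.*

**Comparison with earlier deviation bounds.** The closest precedent for Lemma 3.3 is the argument of Agrawal and Jia (2017). They apply the Berry–Esseen theorem to a representation by Beta variables and lose a factor depending on $S$. Our proof is an instance of Stein's method, in the zero-bias form of Goldstein and Reinert (1997), and uses a classical identity for the gamma law (see Arras and Houdré, 2019). As in Alfers and Dinges (1984) and Tiapkin et al. (2022b), we set aside one unit of the prior mass. Here that unit absorbs the zero-bias shift.

The products in the proof of Lemma 3.4, and the use of a grid to control them, come from the bandit literature (Honda and Takemura, 2010; Garivier et al., 2022). Chernoff bounds in the gamma representation appear in Riou and Honda (2020) and Tiapkin et al. (2022b). Lemma 3.5 averages such a bound over the data.

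**Step 2. Optimism.** By Lemma 3.4, with high probability one of the $J$ samples overestimates $p_hV^\star_{h+1}(s,a)$, for every $(t,h,s,a)$. Backward induction then gives $\overline V^t_h\ge V_h^\star$.

**Step 3. Regret bound.** We apply Lemma 3.5 to $V^\star_{h+1}/(2H)$ and to the indicators of states. Each step of an episode then costs a small multiple of $\mathrm{Var}_{p_h}[V^\star_{h+1}]$ plus a multiple of $1/\bar n^t_h$. The variances telescope in expectation under any policy, and the inverse counts form harmonic sums. Separating these two terms by a fixed parameter, and summing the variances in expectation, follows the analysis of a bonus-based algorithm by Lee and Oh (2025). The recursion with factor $1+1/H$ goes back to Azar et al. (2017). The passage from expected to observed counts is standard (see Dann et al., 2017).

## 4 Conclusion

We gave an elementary proof of the regret bound of OPSRL. It needs two facts about a posterior sample: it exceeds the truth with constant probability, and it rarely exceeds it by much. The proof also shows that the term $\log_{17/16}T$ can be dropped from the original choice of $n_0$. It still uses both the inflation and the repeated sampling, so it does not cover posterior sampling with a single uninflated draw.

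# Appendix

## A Proof of the regret bound

Set
$$
\eta\triangleq4\sqrt{HSA\,\kappa B/T}.
$$
If $\eta>1$, then $\mathfrak R^T\le HT\le\eta HT=4\sqrt{H^3SAT\kappa B}$ and Theorem 3.1 holds. We therefore assume $\eta\le1$.

### A.1 Concentration events

Let $\mathbb E_t$ denote expectation given the first $t-1$ episodes and all posterior samples drawn for episodes $1,\dots,t$. Under $\mathbb E_t$ the policy $\pi^t$ and the functions $\overline V^t_h$ and $\bar n^t_h$ are fixed. Put $Z_t\triangleq\sum_{h=1}^H1/\bar n_h^t(s_h^t,a_h^t)$. We define three events.

- $\mathcal E^{\mathrm{anticonc}}$ is the event that, for all $(t,h,s,a)\in[T]\times[H]\times\mathcal S\times\mathcal A$,
$$
\max_{j\in[J]}\tilde p_h^{\,t,j}V^\star_{h+1}(s,a)\ge p_hV^\star_{h+1}(s,a). \tag{3}
$$

- $\mathcal E^{\mathrm{conc}}$ is the event that, for all such $(t,h,s,a)$, all $j\in[J]$ and all $s'\in\mathcal S$,
$$
[\tilde p_h^{\,t,j}-p_h]V^\star_{h+1}(s,a)\le\frac{\eta}{2H}\mathrm{Var}_{p_h}[V^\star_{h+1}](s,a)+\frac{4HB}{\eta\,\bar n_h^t(s,a)}, \tag{4}
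$$
$$
[\tilde p_h^{\,t,j}-p_h](s'|s,a)\le\frac1Hp_h(s'|s,a)+\frac{2HB}{\bar n_h^t(s,a)}. \tag{5}
$$

- $\mathcal E^{\mathrm{cnt}}$ is the event that $\sum_{t=1}^T\mathbb E_tZ_t\le2HSA\kappa$.

**Lemma A.1.** *The three events hold together with probability at least $1-\delta$.*

*Proof.* For each triple $(s,a,h)$, draw in advance an i.i.d. sequence $X_1,X_2,\dots$ from $p_h(s,a)$, independently across triples, and let the $k$-th visit to the triple lead to $X_k$. This does not change the law of the interaction. Fix $(t,h,s,a)$ and write $N=n_h^t(s,a)<T$. Given the first $t-1$ episodes, the $J$ samples are i.i.d. with law $\rho(X_1,\dots,X_N)$.

*Event $\mathcal E^{\mathrm{anticonc}}$.* Let $q_n$ be the probability that $\tilde pV^\star_{h+1}<p_hV^\star_{h+1}(s,a)$ under $\tilde p\sim\rho(X_1,\dots,X_n)$. It is a function of $X_1,\dots,X_n$. By Lemma 3.4 with $f=V^\star_{h+1}$ and $b=H-h$, inequality (3) fails with probability
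$$
\mathbb E[q_N^J]\le(11/12)^J+\sum_{n=0}^{T-1}\mathbb P[q_n>11/12]\le e^{-J/12}+T^2e^{-\kappa/2}.
$$
By (2), the sum over the $SAHT$ choices of $(t,h,s,a)$ is at most $\delta/2+\delta/6$.

*Event $\mathcal E^{\mathrm{conc}}$.* Inequality (4) is the bound of Lemma 3.5 for $f=V^\star_{h+1}/(2H)$. Inequality (5) follows from that bound for $f=\mathbf 1_{s'}$ with $1/H$ in place of $\eta$, since $\mathrm{Var}_p(\mathbf 1_{s'})\le p(s')$.

Fix $j$ and one of these $S+1$ inequalities. Now let $q_n$ be the probability under $\rho(X_1,\dots,X_n)$ that it fails when $\bar n_h^t(s,a)$ is replaced by $n+n_0$. The sample drawn by the algorithm violates it with probability
$$
\mathbb E[q_N]\le\sum_{n=0}^{T-1}\mathbb E[q_n]\le Te^{-2\kappa}.
$$
Since $J\le e^\kappa$, the total failure probability is at most
$$
SAHT\cdot J(S+1)\cdot Te^{-2\kappa}\le2S^2AHT^2e^{-\kappa}\le\delta/6 .
$$

*Event $\mathcal E^{\mathrm{cnt}}$.* We have $0\le Z_t\le H$, and $e^{-x}\le1-x/2$ on $[0,1]$. Hence $\mathbb E_te^{-Z_t/H}\le e^{-\mathbb E_tZ_t/(2H)}$. By successive conditioning, $\exp\big(\frac1H\sum_t(\frac12\mathbb E_tZ_t-Z_t)\big)$ has mean at most $1$. By Markov's inequality, outside an event of probability at most $e^{-\kappa/2}\le\delta/6$,
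$$
\sum_t\mathbb E_tZ_t\le2\sum_tZ_t+H\kappa .
$$
The $k$-th visit to a triple contributes $1/(k-1+n_0)\le1/k$ to $\sum_tZ_t$. So $\sum_tZ_t\le HSA\log(eT)\le HSA\kappa/2$, which gives $\mathcal E^{\mathrm{cnt}}$.

The failure probabilities add up to at most $\delta$. ∎

### A.2 Optimism

**Lemma A.2.** *On $\mathcal E^{\mathrm{anticonc}}$, we have $V_h^\star\le\overline V_h^t\le2H$ on $\mathcal S'$ for all $t\in[T]$ and $h\in[H+1]$.*

*Proof.* The upper bound holds because all rewards are at most $2$. The lower bound is an equality at $s_0$ and for $h=H+1$. If it holds at step $h+1$, then by (3), for all $s\in\mathcal S$ and $a\in\mathcal A$,
$$
\overline V_h^t(s)\ge r_h(s,a)+\max_j\tilde p_h^{\,t,j}V^\star_{h+1}(s,a)\ge r_h(s,a)+p_hV^\star_{h+1}(s,a).
$$
Maximizing over $a$ gives the bound at step $h$. ∎

### A.3 Proof of Theorem 3.1

We work on the three events of Lemma A.1. Fix $t$ and let $D_h\triangleq\overline V_h^t-V_h^{\pi^t}$ on $\mathcal S$.

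**One-step recursion.** Take $s\in\mathcal S$ and put $a=\pi_h^t(s)$ and $p=p_h(s,a)$. Let $\tilde p$ be a sample $\tilde p_h^{\,t,j}(s,a)$ that attains the maximum over $j$ in the definition of $\overline V_h^t(s)$. Then
$$
D_h(s)=\tilde p\,\overline V^t_{h+1}-pV^{\pi^t}_{h+1}=pD_{h+1}+(\tilde p-p)V^\star_{h+1}+(\tilde p-p)\big(\overline V^t_{h+1}-V^\star_{h+1}\big).
$$
The function $\overline V^t_{h+1}-V^\star_{h+1}$ vanishes at $s_0$. On $\mathcal S$ it lies in $[0,2H]$ by Lemma A.2, and it is at most $D_{h+1}$. Multiplying (5) by its value at $s'$ and summing over $s'\in\mathcal S$ gives
$$
(\tilde p-p)\big(\overline V^t_{h+1}-V^\star_{h+1}\big)\le\frac1HpD_{h+1}+\frac{4H^2SB}{\bar n_h^t(s,a)} .
$$
Set $C\triangleq4HB/\eta+4H^2SB$. Together with (4), we obtain
$$
D_h(s)\le\Big(1+\frac1H\Big)p_hD_{h+1}(s,a)+\frac\eta{2H}\mathrm{Var}_{p_h}[V^\star_{h+1}](s,a)+\frac C{\bar n_h^t(s,a)} .
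$$
We iterate this over $h$, using $D_{H+1}=0$ and $(1+1/H)^H\le e$:
$$
D_1(s_1)\le\frac{e\eta}{2H}\,\mathbb E_t\sum_{h=1}^H\mathrm{Var}_{p_h}[V^\star_{h+1}](s_h^t,a_h^t)+eC\,\mathbb E_tZ_t . \tag{6}
$$

**Sum of variances.** Put $U_h\triangleq(H-V_h^\star)^2$ on $\mathcal S$. For every action $a$ we have $p_hV^\star_{h+1}(s,a)\le V_h^\star(s)\le H$, so
$$
\mathrm{Var}_{p_h}[V^\star_{h+1}](s,a)=p_hU_{h+1}(s,a)-\big(H-p_hV^\star_{h+1}(s,a)\big)^2\le p_hU_{h+1}(s,a)-U_h(s).
$$
Along the trajectory, the right-hand side telescopes under $\mathbb E_t$. Since $U_{H+1}=H^2$ and $U_1\ge0$, the expected sum of variances in (6) is at most $H^2$.

**Sum over episodes.** By Lemma A.2, the regret of episode $t$ is at most $D_1(s_1)$. Summing (6) over $t$ and using $\mathcal E^{\mathrm{cnt}}$,
$$
\mathfrak R^T\le\frac{e\eta HT}2+\frac{8eH^2SA\,\kappa B}{\eta}+8eH^3S^2A\,\kappa B .
$$
By the choice of $\eta$, each of the first two terms equals $2e\sqrt{H^3SAT\kappa B}$. Since $4e<11$ and $8e<22$, the theorem follows. ∎

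## B Deviation inequalities

### B.1 Proof of Lemma 3.3

**Reduction.** Lowering $y(s_0)$ can only decrease $wy$, so we assume $y(s_0)=1$. Put $\beta=\alpha-\mathbf 1_{s_0}$. Take independent variables $G_x\sim\Gamma(\beta_x)$ for $x\in\mathcal S'$, and an independent standard exponential variable $\xi$. Since $G_{s_0}+\xi\sim\Gamma(\alpha_{s_0})$, fact (1) gives
$$
\mathbb P[wy\ge0]=\mathbb P[Y+\xi\ge0],\qquad Y\triangleq\sum_{x\in\mathcal S'}y(x)G_x .
$$
The variance and the mean of $Y$ satisfy
$$
\sigma^2=v+\alpha_{s_0}-1\ge96^2,\qquad \mu=m+\alpha_{s_0}-1\ge-\sqrt v\ge-\sigma .
$$
Let $I$ be independent of all these variables, with $\mathbb P[I=x]=\beta_xy(x)^2/\sigma^2$. Define
$$
W=\frac{Y-\mu}\sigma,\qquad W^*=W+\frac{y(I)\,\xi}\sigma .
$$
As $y(I)\le1$, we have $Y+\xi\ge\sigma W^*+\mu\ge\sigma(W^*-1)$. It therefore suffices to show that $\mathbb P[W^*\ge1]\ge1/12$.

**Integration by parts.** If $\beta_x>0$ and $\varphi$ is bounded and Lipschitz, then
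$$
\mathbb E[(G_x-\beta_x)\varphi(G_x)]=\beta_x\,\mathbb E[\varphi(G_x+\xi)-\varphi(G_x)]=\beta_x\,\mathbb E[\varphi'(G_x+\xi)] .
$$
The first equality holds because $z$ times the $\Gamma(\beta_x)$ density at $z$ equals $\beta_x$ times the $\Gamma(\beta_x+1)$ density at $z$. The second is an integration by parts against the density of $\xi$.

Let $g$ be bounded and Lipschitz. For each $x$ with $\beta_xy(x)\neq0$, apply this identity to $g(W)$ as a function of $G_x$, with the other gamma variables fixed. Multiplying by $y(x)/\sigma$ and summing over these $x$ gives
$$
\mathbb E[Wg(W)]=\sum_x\frac{\beta_xy(x)^2}{\sigma^2}\,\mathbb E\Big[g'\Big(W+\frac{y(x)\xi}\sigma\Big)\Big]=\mathbb E[g'(W^*)] . \tag{7}
$$

**Test function.** Take
$$
g(z)=\begin{cases}2/(3-2z),&z<1,\\ 2/z,&z\ge1,\end{cases}\qquad u(z)=zg(z).
$$
The function $g$ is Lipschitz and $0<g\le2$. At $z=1$ we let $g'$ be the right derivative.

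- On $(-\infty,1)$ we have $g'=g^2$ and $u=\frac32g-1$. Hence $g'-u=(g-\frac34)^2+\frac7{16}\ge\frac7{16}$ and $0\le u'=\frac32g^2\le6$.
- On $[1,\infty)$ we have $g'\ge-2$ and $u=2$. Hence $g'-u\ge-4$.

In particular, $u$ is $6$-Lipschitz. Using (7) and $\mathbb E|W-W^*|\le1/\sigma$, we get
$$
\frac7{16}-\frac{71}{16}\,\mathbb P[W^*\ge1]\le\mathbb E[g'(W^*)-u(W^*)]=\mathbb E[u(W)-u(W^*)]\le\frac6\sigma\le\frac1{16}.
$$
Thus $\mathbb P[W^*\ge1]\ge6/71>1/12$. ∎

### B.2 Proof of Lemma 3.4

The case $b=0$ is trivial. Otherwise put $y=(f-pf)/b$, so that $py=0$, $y(s_0)\ge1$, and $|y|\le1$ on $\mathcal S$. The event $\tilde pf\ge pf$ is the event $\tilde py\ge0$. For the posterior $\rho(X)$, the quantities in Lemma 3.3 are
$$
\alpha_{s_0}=\frac{n_0}\kappa\ge10^4,\qquad m=\frac1\kappa\sum_{k=1}^ny(X_k),\qquad v=\frac1\kappa\sum_{k=1}^ny(X_k)^2<T .
$$
It remains to show that $m\ge-1-\sqrt v$ with probability at least $1-Te^{-\kappa/2}$.

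For $\ell\in[T]$ and $\lambda=1/(\ell+1)$, the product $\prod_k(1-\lambda y(X_k))$ is positive and has mean $1$. By Markov's inequality, with probability at least $1-Te^{-\kappa/2}$ all $T$ of these products are at most $e^{\kappa/2}$. The power series of the logarithm gives $\log(1-x)\ge-x-\frac{x^2}{2(1-\lambda)}$ for $|x|\le\lambda$. So on this event, for every $\ell\in[T]$,
$$
-\lambda m-\frac{\lambda^2v}{2(1-\lambda)}\le\frac12,\qquad\text{that is,}\qquad -m\le\frac{\ell+1}2+\frac v{2\ell}.
$$
The choice $\ell=\lfloor\sqrt v\rfloor+1\in[T]$ yields $-m\le1+\sqrt v$. ∎

### B.3 Proof of Lemma 3.5

Put $y=\frac\eta2(f-pf)$, so that $py=0$ and $|y|\le\frac12$ on $\mathcal S'$. The event to be bounded is
$$
\tilde py>\varepsilon,\qquad\text{where}\quad\varepsilon\triangleq2p[y^2]+\frac B{n+n_0}.
$$
Define $\psi=1-e^\varepsilon(1-y)$, and note that $\psi<1$. On this event, $\tilde p\psi>1-e^\varepsilon(1-\varepsilon)\ge0$.

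Recall that $\mathbb Ee^{\theta G}=(1-\theta)^{-c}$ for $G\sim\Gamma(c)$ and $\theta<1$. Let $(G_x)$ be the gamma variables representing $\rho(X)$. By (1) and Markov's inequality,
$$
\mathbb P[\tilde py>\varepsilon\mid X]\le\mathbb E\Big[e^{\sum_x\psi(x)G_x}\,\Big|\,X\Big]=M^{1/\kappa},\qquad M\triangleq\frac{e^{-\varepsilon(n+n_0)}}{(1-y(s_0))^{n_0}}\prod_{k=1}^n\frac1{1-y(X_k)} .
$$
Since $|y|\le\frac12$, we have $1/(1-y)\le1+y+2y^2\le2$. The $X_k$ are independent and $py=0$, so
$$
\mathbb EM\le e^{-\varepsilon(n+n_0)}\,2^{n_0}\,e^{2np[y^2]}\le e^{n_0-B}=e^{-2\kappa^2}.
$$
As $\kappa\ge1$, Jensen's inequality gives $\mathbb P[\tilde py>\varepsilon]\le\mathbb E[M^{1/\kappa}]\le(\mathbb EM)^{1/\kappa}\le e^{-2\kappa}$. ∎
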